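# A SHORT PROOF OF NECESSARY CONDITIONS FOR VECTOR OPTIMIZATION IN INFINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the second-order multiplier rule of Dvorská and Pastor for local weakly efficient points of cone-constrained vector problems. The data map a normed space into Banach spaces ordered by cones with nonempty interior, and they are continuous near the point and ℓ–stable at it. The proof includes the differentiability of the data and quotes only the Hahn–Banach theorem. With one more scalar parameter, the argument also gives complementary slackness for strictly differentiable data in arbitrary normed spaces.

*Keywords:* ℓ–stable function, strict differentiability, second-order Hadamard derivative, Dini derivative, vector optimization

*Classification:* 49K10, 49J52, 49J50, 90C29, 90C30

## 1. INTRODUCTION

Second-order optimality conditions can be stated for functions that have no classical second derivative. This paper concerns one such condition for the problem

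$$\min f(x)\qquad\text{subject to } g(x)\in -K. \tag{1}$$

Here $X,Y,Z$ are real normed spaces, $f\colon X\to Y$ and $g\colon X\to Z$. The sets $C\subset Y$ and $K\subset Z$ are closed convex pointed cones with nonempty interiors. A point $x$ with $g(x)\in-K$ is *a local weakly efficient point* of (1) if it has a neighbourhood $U$ containing no $y$ with $g(y)\in-K$ and $f(y)-f(x)\in-\operatorname{int}C$.

In finite dimension, second-order multiplier rules for (1) were proved by Gutiérrez, Jiménez and Novo [6], Ginchev [5], and Bednařík and Pastor [2]. Conditions for nonsmooth problems that also involve a curvature term can be found in [7, 9, 10, 13]. Our subject is the infinite-dimensional theorem of Dvorská and Pastor [4], which needs the following notation.

We write $S_X$ for the unit sphere of $X$, $B(x,r)$ for a closed ball, and $C^*$ for the cone of continuous linear functionals that are nonnegative on $C$. A function $F$ is *strictly differentiable at* $x$ if it has a Fréchet derivative $F'(x)$ and

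$$\frac{F(y+th)-F(y)}{t}\longrightarrow F'(x)h\qquad (y\to x,\ t\downarrow0)$$

uniformly in $h\in S_X$. *The second-order Hadamard directional derivative* $D_2F(x;u)$ is the set of all limits

$$p=\lim_{n\to\infty}\frac{F(x+t_nu_n)-F(x)-t_nF'(x)u}{t_n^2/2},\qquad t_n\to0^+,\ u_n\to u. \tag{2}$$

The definition of ℓ–stability is recalled in Section 2.

**Theorem 1.1.** (Dvorská and Pastor [4, Theorem 3.5]) Let $X$ be a normed space and $Y,Z$ Banach spaces. Let $f$ and $g$ be continuous near $x$ and ℓ–stable at $x$, and let $x$ be a local weakly efficient point of (1). Then $f'(x)$ and $g'(x)$ exist, and:

(i) there is $(c^*,k^*)\in(C^*\times K^*)\setminus\{(0,0)\}$ with

$$c^*\circ f'(x)+k^*\circ g'(x)=0; \tag{3}$$

(ii) if $u\in X$ and $(f,g)'(x)u\in-\big((C\times K)\setminus\operatorname{int}(C\times K)\big)$, then for every $(y_0,z_0)\in D_2(f,g)(x;u)$ there is $(c^*,k^*)\in(C^*\times K^*)\setminus\{(0,0)\}$ satisfying (3) and

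$$\langle c^*,y_0\rangle+\langle k^*,z_0\rangle\ge0. \tag{4}$$

The proof in [4] imports a differentiability theorem and a mean value theorem from [11]. It then establishes two primal conditions by separate arguments and dualizes each of them.

Section 3 gives a complete proof in two short steps. Differentiability follows from the Cauchy criterion for difference quotients. A single limit then shows that the affine subspace $(y_0,z_0)+\operatorname{Im}(f,g)'(x)$ misses $-\operatorname{int}(C\times K)$, and one separation gives both (i) and (ii). Section 4 compares the proofs and answers the two questions raised in [4, Remarks 4.1 and 4.2].

We use the Hahn–Banach theorem in two standard forms [12, Chapter 3]. The first is $\|y\|=\sup_{\gamma\in S_{Y^*}}\langle\gamma,y\rangle$. The second says that if $\Omega$ and $S$ are disjoint nonempty convex subsets of a normed space and $\Omega$ is open, then some continuous linear functional $\lambda\neq0$ satisfies $\langle\lambda,\omega\rangle\le\langle\lambda,s\rangle$ for all $\omega\in\Omega$ and $s\in S$.

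## 2. ℓ–STABILITY

Bednařík and Pastor [1] introduced ℓ–stability as a pointwise substitute for the $C^{1,1}$ property. We use the vector version from [4, 11]. For $f\colon X\to Y$ and $\gamma\in Y^*$, put

$$f^\ell(y;h)(\gamma)=\liminf_{t\downarrow0}\frac{\langle\gamma,f(y+th)-f(y)\rangle}{t}.$$

The function $f$ is *ℓ–stable at* $x$ if there are $L>0$ and $r_0>0$ such that

$$|f^\ell(y;h)(\gamma)-f^\ell(x;h)(\gamma)|\le L\|y-x\|\,\|h\| \tag{5}$$

for all $y\in B(x,r_0)$, $h\in X$ and $\gamma\in S_{Y^*}$. In particular, these Dini derivatives are finite. In [4] the inequality is written for $h\in S_X$, which is equivalent by positive homogeneity.

## 3. INFINITE DIMENSION

The following statement is due to Pastor [11]. The proof below begins with the Rolle-type argument that underlies Diewert's mean value theorem [3].

**Lemma 3.1.** Let $X$ be a normed space and $Y$ a Banach space. If $f\colon X\to Y$ is continuous near $x$ and ℓ–stable at $x$, then it is strictly differentiable at $x$.

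*Proof.* Decrease $r_0$ so that $f$ is continuous on $B(x,r_0)$, and write

$$\Delta(y,t,h)=\frac{f(y+th)-f(y)}{t},\qquad t>0.$$

Let $0<r\le r_0$, let $y,\,y+th\in B(x,r)$, and let $\gamma\in S_{Y^*}$. The continuous function

$$\psi(s)=\langle\gamma,\ f(y+sh)-s\,\Delta(y,t,h)\rangle,\qquad 0\le s\le t,$$

satisfies $\psi(0)=\psi(t)$, so it attains both its minimum and its maximum in $[0,t)$. Its lower right Dini derivative at $s$ is $f^\ell(y+sh;h)(\gamma)-\langle\gamma,\Delta(y,t,h)\rangle$. This is nonnegative at a minimum and nonpositive at a maximum. Thus $\langle\gamma,\Delta(y,t,h)\rangle$ lies between two values of $f^\ell(\,\cdot\,;h)(\gamma)$ on $B(x,r)$, and (5) gives

$$|\langle\gamma,\Delta(y,t,h)\rangle-f^\ell(x;h)(\gamma)|\le Lr\|h\|.$$

The number $f^\ell(x;h)(\gamma)$ does not depend on $(y,t)$. Taking the supremum over $\gamma$, we see that any two such quotients with the same $h$ differ in norm by at most $2Lr\|h\|$. Since $Y$ is complete, the limit

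$$Th=\lim_{y\to x,\ t\downarrow0}\Delta(y,t,h)$$

exists, and

$$\|\Delta(y,t,h)-Th\|\le2Lr\|h\|\qquad\text{whenever } y,\,y+th\in B(x,r),\ 0<r\le r_0. \tag{6}$$

The map $T$ is positively homogeneous. It is additive because

$$\Delta(x,t,h+k)=\Delta(x,t,h)+\Delta(x+th,t,k),$$

so it is linear. For small $h$, taking $y=x$, $t=1$ and $r=\|h\|$ in (6) gives

$$\|f(x+h)-f(x)-Th\|\le 2L\|h\|^2.$$

Hence $T$ is continuous, because $f$ is continuous at $x$, and $T=f'(x)$. Finally, (6) with $h\in S_X$ and $r=\|y-x\|+t$ gives strict differentiability. □

*Proof of Theorem 1.1.* By Lemma 3.1, applied to $f$ and to $g$, the pair $F=(f,g)$ is strictly differentiable at $x$. Put

$$A=F'(x),\qquad Q=C\times K,\qquad M=(Y\times Z)\setminus(-\operatorname{int}Q).$$

The set $M$ is closed and invariant under multiplication by positive numbers. Also $M+Q\subset M$, since $\operatorname{int}Q+Q\subset\operatorname{int}Q$. Weak efficiency gives

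$$F(y)-F(x)\in M\qquad\text{for all } y\in U, \tag{7}$$

for otherwise $g(y)\in g(x)-\operatorname{int}K\subset-K$ and $f(y)-f(x)\in-\operatorname{int}C$.

Let $Au\in-Q$, and let $p\in D_2F(x;u)$ be given by (2). Put $x_n=x+t_nu_n$ and $s_n=t_n^2/2$. For any $w\in X$, strict differentiability and (2) yield

$$\begin{aligned}
\frac{F(x_n+s_nw)-F(x)-t_nAu}{s_n}
&=\frac{F(x_n)-F(x)-t_nAu}{s_n}+\frac{F(x_n+s_nw)-F(x_n)}{s_n}\\
&\longrightarrow\ p+Aw.
\end{aligned} \tag{8}$$

For large $n$ the left side lies in $M$, by (7) and because $-t_nAu\in Q$. Hence $p+Aw\in M$.

So the affine subspace $p+\operatorname{Im}A$ misses the open convex set $-\operatorname{int}Q$. Separating them, and using $Q=\overline{\operatorname{int}Q}$, we obtain $\lambda=(c^*,k^*)\ne0$ with

$$\langle\lambda,\ p+Aw+q\rangle\ge0\qquad\text{for all } w\in X,\ q\in Q. \tag{9}$$

Scaling $w$ by arbitrary real numbers gives $\lambda\circ A=0$. Scaling $q$ by positive numbers gives $\lambda\in Q^*=C^*\times K^*$. Taking $w=0$ and $q=0$ gives $\langle\lambda,p\rangle\ge0$.

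With $p=(y_0,z_0)$ this proves (ii). The choice $u=0$, $p=0\in D_2F(x;0)$ proves (i). □

## 4. COMPARISON OF THEOREMS

**Remark 4.1.** Several ideas above come from earlier work. The perturbation of order $t_n^2$, the splitting in (8) and the use of separation occur in [4]. They also belong to the method of second-order variations; see [10] and [7, Proposition 2.12]. The passage to an unconstrained condition such as (7) is standard; compare [8, Lemma 6].

The simplification relative to [4] consists of the following points.

- The two results imported there from [11] are replaced by the proof of Lemma 3.1. After that lemma, no Dini derivative or mean value estimate is used again.
- The closed set $M$ handles the objective and the constraint together. The argument is direct and constructs no feasible descent sequence.
- An affine subspace replaces the convex hull of $p$ and $\operatorname{Im}A$. This removes the convex-combination parameter and the treatment of its endpoint values.
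- The first-order condition is the case $u=0$, so it needs neither its own primal argument nor its own separation.

The primal conditions of [4, Theorem 3.4] also follow. Indeed, $\lambda$ is nonnegative on $\operatorname{conv}(\{p\}\cup\operatorname{Im}A)$ and negative on $-\operatorname{int}Q$.

The finite-dimensional theorem of [2, 5], as stated in [4, Theorem 1.1], assumes only strict differentiability. It also replaces $K$ by the larger cone

$$K(g(x))=\{\rho(z+g(x)):\ \rho\ge0,\ z\in K\}.$$

Dvorská and Pastor ask whether each of these improvements is possible in infinite dimension. Both are, simultaneously.

**Theorem 4.2.** Let $X,Y,Z$ be normed spaces, and let $f$ and $g$ be strictly differentiable at a local weakly efficient point $x$ of (1). Suppose that

$$(f,g)'(x)u\in-\big(C\times K(g(x))\big)\qquad\text{and}\qquad(y_0,z_0)\in D_2(f,g)(x;u).$$

Then there is a nonzero $(c^*,k^*)\in C^*\times K(g(x))^*$ satisfying (3), (4) and $\langle k^*,g(x)\rangle=0$. In particular, the choice $u=0$, $(y_0,z_0)=(0,0)$ gives a nonzero pair in this set satisfying (3).

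*Proof.* Keep the notation of the preceding proof, with $p=(y_0,z_0)$, and put $b=(0,g(x))$. Since $(1-\alpha)g(x)\in-K$ for $\alpha\le1$, the argument for (7) gives

$$F(y)-F(x)+\alpha b\in M\qquad\text{for all } y\in U,\ \alpha\le1.$$

By assumption, $-Au=q+\rho b$ for some $q\in Q$ and $\rho\ge0$. Fix $w\in X$ and $\tau\in\mathbb R$. Adding $\tau b$ to the left side of (8) produces

$$\frac{F(x_n+s_nw)-F(x)+(\rho t_n+\tau s_n)b+t_nq}{s_n},$$

which lies in $M$ for large $n$. Thus $p+\operatorname{Im}A+\mathbb Rb\subset M$.

Separating this affine subspace from $-\operatorname{int}Q$ gives (9) and, in addition, $\langle\lambda,b\rangle=0$. Hence (3) and (4) hold, $c^*\in C^*$, $k^*\in K^*$ and $\langle k^*,g(x)\rangle=0$. The last two properties imply $k^*\in K(g(x))^*$. □

**Remark 4.3.** Second-order rules with complementary slackness under strict differentiability assumptions appear in [7, 9, 10, 13], so we claim no priority for the statement of Theorem 4.2. Among the cited papers, the proofs were compared directly only with [4, 7, 8]. The other research papers are cited for their results and methods.

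Strict differentiability cannot be weakened to Fréchet differentiability in Theorem 4.2, even for locally Lipschitz data.

**Example 4.4.** Let $X=\mathbb R^2$, $Y=Z=\mathbb R$, $C=K=[0,\infty)$, and

$$f(\xi,\eta)=\eta,\qquad g(\xi,\eta)=-\eta-\min\{\xi^2,\max\{\eta,0\}\}.$$

The feasible set is $\{\eta\ge0\}$, so the origin is a minimizer. Both functions are locally Lipschitz and Fréchet differentiable at the origin, with $f'(0)=(0,1)=-g'(0)$. Therefore the nonzero pairs in $C^*\times K^*$ satisfying (3) are those with $c^*=k^*>0$.

Take $u=(1,0)$, for which $(f,g)'(0)u=(0,0)$, and let $u_n=(1,t_n)$. Then $(f,g)(t_nu_n)=(t_n^2,-2t_n^2)$, so $(2,-4)\in D_2(f,g)(0;u)$. For every admissible pair, the left side of (4) equals $-2c^*<0$.

## REFERENCES

[1] D. Bednařík and K. Pastor: On second-order conditions in unconstrained optimization. Math. Programming, Ser. A *113* (2008), 283–298.

[2] D. Bednařík and K. Pastor: On second-order condition in constrained vector optimization. Nonlinear Analysis *74* (2011), 1372–1382.

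[3] W. E. Diewert: Alternative characterizations of six kinds of quasiconcavity in the nondifferentiable case with applications to nonsmooth programming. In: Generalized Concavity in Optimization and Economics (S. Schaible and W. T. Ziemba, eds.), Academic Press, New York 1981.

[4] M. Dvorská and K. Pastor: Necessary conditions for vector optimization in infinite dimension. Kybernetika *51* (2015), 1023–1034.

[5] I. Ginchev: On scalar and vector ℓ–stable functions. Nonlinear Analysis *74* (2011), 182–194.

[6] C. Gutiérrez, B. Jiménez, and V. Novo: On second-order Fritz John type optimality conditions in nonsmooth multiobjective programming. Math. Programming, Ser. B *123* (2010), 199–223.

[7] N. Q. Huy, B. T. Kien, G. M. Lee, and N. V. Tuyen: Second-order optimality conditions for multiobjective optimization problems with constraints. arXiv:1909.09795 (2019).

[8] V. I. Ivanov: Second-order optimality conditions in cone-constrained vector optimization with arbitrary nondifferentiable functions. arXiv:1411.4382 (2014).

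[9] P. Q. Khanh and N. D. Tuan: Second-order optimality conditions with the envelope-like effect in nonsmooth multiobjective mathematical programming II: Optimality conditions. J. Math. Anal. Appl. *403* (2013), 703–714.

[10] Zs. Páles and V. Zeidan: Nonsmooth optimum problems with constraints. SIAM J. Control Optim. *32* (1994), 1476–1502.

[11] K. Pastor: Differentiability properties of ℓ–stable vector functions in infinite-dimensional normed spaces. Taiwanese J. Math. *18* (2014), 187–197.

[12] W. Rudin: Functional Analysis. Second edition. McGraw–Hill, New York 1991.

[13] N. D. Tuan: First and second-order optimality conditions for nonsmooth vector optimization using set-valued directional derivatives. Appl. Math. Comput. *251* (2015), 300–317.
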